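\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Eigenvector Overlaps from Level Statistics in Gaussian Non-Hermitian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Xiao, and Ryu used replica nonlinear $\sigma$ models to express the mean eigenvector overlaps of Gaussian non-Hermitian matrices through level statistics. We replace their derivation by two exact identities, which follow from integration by parts and have the same form in all ten symmetry classes. In classes A, AI$^\dagger$, and AII$^\dagger$, we prove the bulk diagonal formula with no further assumption. We obtain the off-diagonal overlap in these classes, as a weak limit, whenever the eigenvalue pair correlation has a homogeneous and isotropic bulk limit. In the seven hard-edge classes and every topological sector, we obtain the diagonal overlap whenever the mean eigenvalue count near the origin converges. The expressions in terms of Hermitian correlations then follow from the duality of level statistics that the original derivation also takes as input. We do not prove that duality.
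\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A non-Hermitian random matrix carries statistical information in its eigenvalues and in the angles between its eigenvectors. The angles are measured by the eigenvector overlaps, which control spectral sensitivity and transient dynamics. Chalker and Mehlig computed the mean overlaps of the complex Ginibre ensemble~\cite{CM}. Their distributions and finite-size structure are now understood in detail~\cite{BD,Fyodorov2018,ATTZ}, and the diagonal overlap is also known for complex symmetric matrices~\cite{AFS}.

Transposition and sublattice symmetries define ten classes, with three kinds of bulk statistics~\cite{Hamazaki} and seven kinds of hard edge at the origin~\cite{XSK}. Chen, Xiao, Liu, and Ryu found a duality that expresses the level statistics of these classes through Poisson transforms of Hermitian correlations~\cite{CXLR}. Starting from it, Chen, Xiao, and Ryu showed that the same transforms give the mean overlaps~\cite{CXR}; see Ref.~\cite{Fyodorov2026} for related predictions. Each class requires a replica partition function with a source, a Hubbard--Stratonovich transformation, a saddle-point reduction to a group integral, and a continuation to zero replicas. One constant is fixed by requiring that the off-diagonal overlap decay.

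Here we obtain the relations between overlaps and level statistics without any of these steps. A spectral projector $\Pi_b$ is a holomorphic function of the matrix $H$, so holomorphic derivatives treat $\Pi_b^\dagger$ as a constant. Moreover, the derivative of an eigenvalue $\lambda_a$ in the direction $\Pi_b^\dagger$ is the overlap $O_{ab}$. We integrate by parts along $\Pi_b^\dagger$ and along $H\Pi_b^\dagger+\Pi_b^\dagger H$. This gives two linear equations for the overlaps whose right-hand sides contain only eigenvalues. Two equations suffice because there are two unknowns: $O_{ab}$ and $O_{bb}$ for a pair in the bulk, and $O_{aa}$ and $O_{a,-a}$ at the hard edge. The symmetry class enters through one dimension count.

Our theorems take the limiting level statistics as given and return the overlaps. To express the result through Hermitian correlations we insert the duality of Ref.~\cite{CXLR}, on which Ref.~\cite{CXR} also relies. This statement concerns eigenvalues only. It follows from exact solutions in classes A and AIII$^\dagger$~\cite{Ginibre,Osborn,FRS}, but in general it rests on a replica calculation, and the Hermitian form of our results is conditional on it. We treat the off-diagonal overlap in the three classes in which Ref.~\cite{CXR} derives it. Its extension to the other seven classes, and universality beyond Gaussian ensembles, are supported there by numerics and are not addressed here.

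Several ingredients have precedents. Our first identity is a first-order version of the fact that the overlaps form the diffusion matrix of the eigenvalues under matrix Brownian motion~\cite{Burda,BD,GW,Fyodorov2026}. The one-point case of the second is a finite-size counterpart of the single-ring formula of Belinschi, Nowak, Speicher, and Tarnowski~\cite{BNST}. Xiao, Chen, and Ryu used holomorphic integration by parts, with the same dimension count in three classes, to study the joint eigenvalue density~\cite{XCR}. The row-distance estimates in Appendix~\ref{app:potential} adapt an argument of Tao and Vu~\cite{TV}.

Section~\ref{sec:results} states the theorems, and Sec.~\ref{sec:proof} proves them. Section~\ref{sec:check} tests the identities on a solvable example, and Sec.~\ref{sec:conclusion} closes the paper. The appendices supply the integrability and concentration bounds used to discard error terms.

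\section{Summary of Main Results}
\label{sec:results}

\subsection{Symmetry Classification}

Time-reversal (TRS$^\dagger$), particle-hole (PHS), and sublattice (SLS) symmetry act on matrices by
\begin{equation}
 A\mapsto \mathcal C_+A^T\mathcal C_+^{-1},\qquad
 A\mapsto-\mathcal C_-A^T\mathcal C_-^{-1},\qquad
 A\mapsto-\mathcal SA\mathcal S^{-1}.
\end{equation}
We use the usual bases, in which $\mathcal C_\pm$ and $\mathcal S$ are signed permutation matrices. The maps present in a class generate a group $G$ of order $1$, $2$, or $4$. Its fixed points form a complex vector space $V$ that is closed under $A\mapsto A^\dagger$. The ten classes are
\[
\begin{array}{l|ccc}
 &\beta=2,\ d=1&\beta=1,\ d=1&\beta=4,\ d=2\\ \hline
 \text{standard }(\kappa=1)&\mathrm A&\mathrm{AI}^\dagger&\mathrm{AII}^\dagger\\
 \text{hard-edge }(\kappa=2)&\mathrm{AIII}^\dagger,\ \mathrm D,\ \mathrm C&\mathrm{BDI}_0,\ \mathrm{CI}_0&\mathrm{CII}_0,\ \mathrm{DIII}_0
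\end{array}
\]
where $d$ is the Kramers multiplicity. The first column has no TRS$^\dagger$ and $|G|=\kappa$, while the other two have $|G|=2\kappa$. Thus in every class
\begin{equation}
 \beta=2\kappa d^2/|G|. \label{eq:beta}
\end{equation}

\subsection{Eigenvector Overlaps and Normalization}

The matrix $H\in V$ has size $dN$ and density proportional to $e^{-\gamma\|H\|^2}$, where $\|H\|^2=\tr H^\dagger H$ and $\gamma=d/|G|$. This is the normalization of Ref.~\cite{CXR}. The ensemble is invariant under $H\mapsto e^{i\theta}H$.

Let $\Omega\subset V$ be the generic set, the complement of an algebraic hypersurface. On $\Omega$, $H$ is diagonalizable, its nonzero eigenvalues have multiplicity $d$, and its kernel has dimension $d\nu$. The number $\nu\ge0$ of protected zero modes is held fixed as $N\to\infty$. We list the eigenvalues as $\lambda_1,\dots,\lambda_N$, with each Kramers pair taken once and zero taken $\nu$ times. In the hard-edge classes the nonzero eigenvalues come in pairs $\lambda_{-a}=-\lambda_a$.

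For nonzero eigenvalues with spectral projectors $\Pi_a$, put $O_{ab}=d^{-1}\tr(\Pi_a\Pi_b^\dagger)$ and
\begin{equation}
 \mathcal O_1(z)=\frac1N\av{\sum_aO_{aa}\delta^{(2)}(z-\lambda_a)},\qquad
 \mathcal O_2(z_1,z_2)=\frac1N\av{\sum_{a\ne b}O_{ab}\delta^{(2)}(z_1-\lambda_a)\delta^{(2)}(z_2-\lambda_b)}.
\end{equation}
We write $s_a=|\lambda_a|^2$ and $\N(s)=\#\{a:s_a\le s\}$, zero modes included. By the circular law we mean that the empirical measure of $\lambda_a/\sqrt N$ converges in probability to the uniform measure on the unit disk.

\subsection{Bulk Overlaps}

\begin{theorem}\label{thm:diag}
In the three standard classes,
\begin{equation}
 \pi\mathcal O_1(z)=\frac\beta2\Big(1-\frac{\langle\N(|z|^2)\rangle}N\Big)
 =\frac\beta2\Big(1-\frac{|z|^2}N\Big)+o(1). \label{eq:diag}
\end{equation}
The first equality is exact, and the second is uniform in $|z|^2\le N$. In a hard-edge class, assuming the circular law, the last expression holds as a weak limit in $|z|^2/N\in(0,1)$.
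\end{theorem}

Let $\mathbb D^*=\{0<|\zeta|<1\}$. We say that the bulk pair correlation converges to $R_2$ if
\begin{equation}
 \frac1N\av{\sum_{a\ne b}\varphi(\lambda_a/\sqrt N)\,g(\lambda_a-\lambda_b)}
 \longrightarrow\int\varphi(\zeta)\,\dd^2\zeta\int g(\omega)R_2(|\omega|^2)\,\dd^2\omega \label{eq:R2}
\end{equation}
for all $\varphi\in C_c(\mathbb D^*)$ and $g\in C_c(\mathbb C)$, where $R_2$ is locally integrable on $[0,\infty)$.

\begin{theorem}\label{thm:off}
In a standard class, assume Eq.~\eqref{eq:R2}. Then, with $s=|\omega|^2$,
\begin{equation}
 \mathcal O_2\Big(\sqrt N\zeta+\frac\omega2,\sqrt N\zeta-\frac\omega2\Big)\longrightarrow
 \frac\beta2(1-|\zeta|^2)\,\frac1{s^2}\int_0^st\Big[R_2(t)-\frac1{\pi^2}\Big]\dd t. \label{eq:off}
\end{equation}
The convergence holds against every test function $\varphi(\zeta)\,\bar\omega^j\phi(|\omega|^2)$ with $\varphi\in C_c^\infty(\mathbb D^*)$, $\phi\in C_c^\infty(0,\infty)$, and $j\in\mathbb Z$.
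\end{theorem}

Let $R_2^{\mathrm H}$ be the unfolded pair correlation of the Hermitian partner class, including its $\delta$ function. The bulk duality~\cite{CXLR} states that Eq.~\eqref{eq:R2} holds with
\begin{equation}
 \pi^2R_2(s)=\tfrac12[s^2\mathcal P_2(s)]'',\qquad
 \mathcal P_2(s)=\frac1\pi\int_{\mathbb R}\frac{s/2\pi}{x^2+(s/2\pi)^2}R_2^{\mathrm H}(x)\,\dd x. \label{eq:dual2}
\end{equation}
In that case $2t[\pi^2R_2(t)-1]$ is the derivative of $t^2[(t\mathcal P_2)'-1]$. The latter vanishes at $t=0$, because the Poisson integral obeys $|t\mathcal P_2'|\le\mathcal P_2=O(1/t)$. Equations~\eqref{eq:diag} and~\eqref{eq:off} therefore give the first main formula of Ref.~\cite{CXR},
\begin{equation}
 \frac{2\pi\mathcal O_2}{\mathcal O_1}=-1+\frac{\dd}{\dd s}[s\mathcal P_2(s)]. \label{eq:main2}
\end{equation}
In class A, where $\pi^2R_2=1-e^{-s}$, this is the Chalker--Mehlig result $\pi\mathcal O_2/\mathcal O_1=-[1-(1+s)e^{-s}]/s^2$.

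\subsection{Hard-Edge Overlaps}

\begin{theorem}\label{thm:edge}
In any hard-edge class and sector, assume that $\langle\N(s)\rangle\to\N_\infty(s)<\infty$ for every $s>0$. Then, in $L^1_{\mathrm{loc}}(\mathbb C\setminus\{0\})$,
\begin{equation}
 \pi\mathcal O_1(z)\longrightarrow\frac\beta4\Big[1+\frac{\N_\infty(|z|^2)}{|z|^2}\Big]. \label{eq:edge}
\end{equation}
\end{theorem}

Let $R_1^{\mathrm H}$ be the hard-edge density of the Hermitian partner, including $\nu\delta(x)$. The hard-edge duality~\cite{CXLR} states that the nonzero eigenvalues have limiting density $(s\mathcal P_1)'/\pi$ at $s=|z|^2$, where
\begin{equation}
 \mathcal P_1(s)=\frac1\pi\int_{\mathbb R}\frac{s/\pi}{x^2+(s/\pi)^2}R_1^{\mathrm H}(x)\,\dd x.
\end{equation}
Since $s\mathcal P_1\to\nu$ as $s\to0$, its integrated form is $\N_\infty(s)=s\mathcal P_1(s)$. With this input, Eq.~\eqref{eq:edge} is the second main formula of Ref.~\cite{CXR},
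\begin{equation}
 \pi\mathcal O_1(z)=\frac\beta4\big[1+\mathcal P_1(|z|^2)\big]. \label{eq:main1}
\end{equation}

Equations~\eqref{eq:off} and~\eqref{eq:edge} can also be solved for $R_2$ and $\N_\infty$. Once the eigenvalue limits exist, Eqs.~\eqref{eq:main2} and~\eqref{eq:main1} are thus equivalent to the respective dualities.

\section{Integration by Parts}
\label{sec:proof}

We first prove the two Ward identities. Each theorem then follows from a choice of test function.

\subsection{Two Ward Identities}

For $A\in V$, let $\partial_A$ be the holomorphic (Wirtinger) derivative along $A$. For a vector field $X\colon\Omega\to V$, let $\dv X$ be the trace of $A\mapsto\partial_AX$ on $V$. Gaussian integration by parts reads
\begin{equation}
 \langle\dv X\rangle=\gamma\langle\tr H^\dagger X\rangle. \label{eq:ibp}
\end{equation}
Appendix~\ref{app:ibp} checks that eigenvalue collisions add no boundary term for the fields used below. First-order perturbation theory gives
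\begin{equation}
 \partial_A\lambda_b=\frac1d\tr(\Pi_bA),\qquad
 \partial_A\Pi_b=\sum_{c\ne b}\frac{\Pi_bA\Pi_c+\Pi_cA\Pi_b}{\lambda_b-\lambda_c},\qquad
 \partial_A\Pi_b^\dagger=0, \label{eq:pert}
\end{equation}
where the sum runs over the other eigenspaces, including the kernel.

Put $\Pi_b^\pm=\Pi_b\pm\Pi_{-b}$ and $O^\pm_{ab}=O_{ab}\pm O_{a,-b}$. In the standard classes, terms with a negative label are omitted. Write $A\circ B=(AB+BA)/2$, so that $H\circ\Pi_b^\pm=\lambda_b\Pi_b^\mp$. Since $\Pi_b$ is a polynomial in $H$, TRS$^\dagger$ fixes it, while PHS and SLS send it to $-\Pi_{-b}$. It follows that
\begin{equation}
 \Pi_b^-\in V,\qquad V\circ\Pi_b^+\subset V,\qquad \|\Pi_b^\pm\|^2=\kappa d\,O^\pm_{bb}, \label{eq:sym}
\end{equation}
and the same holds for the adjoints.

We use weights $F_b=f(\lambda_b)+\sum_ak(\lambda_a,\lambda_b)$, where $f$ and $k$ are smooth and bounded, with bounded first derivatives. In the hard-edge classes we require that $k=0$ and that $f$ vanish near $0$. We abbreviate $\partial_a=\partial/\partial\lambda_a$.

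\begin{proposition}
In all ten classes and for every $N$,
\begin{align}
 \av{\sum_{a,b}O^-_{ab}\,\partial_aF_b}&=\frac\beta2\av{\sum_b\bar\lambda_bF_b}, \label{eq:W1}\\
 \av{\sum_{a,b}\lambda_aO^+_{ab}\,\partial_aF_b}&=\av{\sum_b\bar\lambda_b\bar\partial_bF_b+\frac\beta2\sum_bF_b\sum_{c\ne b}\frac{\bar\lambda_b+\bar\lambda_c}{\bar\lambda_b-\bar\lambda_c}}. \label{eq:W2}
\end{align}
Here $a,b$ run over the nonzero eigenvalues and $c$ over all $N$ eigenvalues. In the hard-edge classes, Eq.~\eqref{eq:W2} requires $f$ to be even.
\end{proposition}

\begin{proof}
Apply Eq.~\eqref{eq:ibp} to $\sum_bF_b\Pi_b^{-\dagger}$. By Eq.~\eqref{eq:pert}, the derivative acts only on $F_b$ and gives the left side of Eq.~\eqref{eq:W1}. On the right, $\gamma\tr(H^\dagger\Pi_b^{-\dagger})=\gamma\kappa d\,\bar\lambda_b=\frac\beta2\bar\lambda_b$.

For Eq.~\eqref{eq:W2}, take
\[
 X=\sum_bF_b\,H\circ\Pi_b^{+\dagger},\qquad Z=\sum_b\bar F_b\,H\circ\Pi_b^+.
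\]
Because $H^\dagger\circ H$ is Hermitian, $\tr H^\dagger X$ and $\tr H^\dagger Z$ are complex conjugates. Hence $\langle\dv X\rangle=\overline{\langle\dv Z\rangle}$. Let $t_b$ and $t_b'$ be the traces on $V$ of $A\mapsto A\circ\Pi_b^+$ and $A\mapsto H\circ\partial_A\Pi_b^+$. Then
\[
 \dv X=\sum_{a,b}\lambda_aO^+_{ab}\partial_aF_b+\sum_bF_b\bar t_b,\qquad
 \overline{\dv Z}=\sum_b\big(\bar\lambda_b\bar\partial_bF_b+F_b\bar t_b+F_b\bar t_b'\big),
\]
so $t_b$ cancels. By Eq.~\eqref{eq:pert},
\[
 H\circ\partial_A\Pi_b^+=\frac12\sum_{c\ne\pm b}\frac{\lambda_b+\lambda_c}{\lambda_b-\lambda_c}
 \big(\Pi_bA\Pi_c+\Pi_cA\Pi_b+\Pi_{-b}A\Pi_{-c}+\Pi_{-c}A\Pi_{-b}\big).
\]
The parenthesis projects $A$ onto $2\kappa$ blocks of dimension $d^2$, and $G$ permutes these blocks freely. Its trace on $V$ is therefore $2\kappa d^2/|G|=\beta$. When $c$ is the kernel, $\Pi_{-c}=\Pi_c$, the four blocks have dimension $\nu d^2$, and the trace is $\nu\beta$. Thus $t_b'=\frac\beta2\sum_{c\ne b}(\lambda_b+\lambda_c)/(\lambda_b-\lambda_c)$, with zero listed $\nu$ times.
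\end{proof}

\subsection{Bulk Diagonal Overlap}

Let $\phi\in C_c^\infty(0,\infty)$ be real and $\Phi(s)=\int_0^s\phi$. Choose $F_b=\Phi(s_b)/\bar\lambda_b$ in Eq.~\eqref{eq:W1} and $F_b=\Phi(s_b)$ in Eq.~\eqref{eq:W2}. In the latter, combine the terms $(b,c)$ and $(c,b)$ and take the real part. This gives
\begin{align}
 \av{\sum_aO^-_{aa}\phi(s_a)}&=\frac\beta2\int\phi(s)\langle N-\N(s)\rangle\,\dd s, \label{eq:minus}\\
 \av{\sum_a(O^+_{aa}-1)s_a\phi(s_a)}&=\frac\beta2\int\phi(s)\langle T(s)\rangle\,\dd s,\qquad
 T(s)=\sum_{s_b\le s<s_c}\re\frac{\lambda_c+\lambda_b}{\lambda_c-\lambda_b}. \label{eq:plus}
\end{align}
The sum defining $T$ includes the zero modes, and each of its terms is a Poisson kernel. Since $O_{aa}=(O^+_{aa}+O^-_{aa})/2$ and $\mathcal O_1$ is radial, we obtain one exact formula for all classes and sectors:
\begin{equation}
 \pi\mathcal O_1(z)=\frac\beta4\Big[1-\frac{\langle\N(s)\rangle}N+\frac{\langle T(s)\rangle}{Ns}\Big]+\frac1{2N}\frac{\dd\langle\N(s)\rangle}{\dd s},\qquad s=|z|^2>0. \label{eq:exact}
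\end{equation}

Suppose that the empirical measure of $\zeta_a=\lambda_a/\sqrt N$ converges in probability to a radial probability measure $\mu$, and put $m(x)=\mu\{|\zeta|^2\le x\}$. Then
\begin{equation}
 N^{-2}\langle T(Nx)\rangle\longrightarrow m(x)[1-m(x)]\quad\text{weakly on }(0,\infty). \label{eq:Tmacro}
\end{equation}
Indeed, $\int\phi(x)T(Nx)\,\dd x$ is the sum over unordered pairs of $[\Phi(|\zeta_c|^2)-\Phi(|\zeta_b|^2)]\re\frac{\zeta_c+\zeta_b}{\zeta_c-\zeta_b}$. This kernel is bounded, and it is continuous off the $\mu\otimes\mu$-null set $\zeta_b=\zeta_c\ne0$. We may therefore replace the empirical measure by $\mu$, and the Poisson kernel has angular mean one.

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
In the standard classes $O^-_{aa}=O_{aa}$, so Eq.~\eqref{eq:minus} is the first equality. The second is the circular law, which Lemma~\ref{lem:circ} verifies for these classes. In a hard-edge class, insert Eq.~\eqref{eq:Tmacro} with $m(x)=x$ on $(0,1)$ into Eq.~\eqref{eq:exact}.
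\end{proof}

\subsection{Bulk Off-Diagonal Overlap}

We now prove Theorem~\ref{thm:off}. Let $\psi(\omega)=\bar\omega^j\phi(|\omega|^2)$, first with $j\ge0$. The smooth, compactly supported function
\begin{equation}
 g(\omega)=\bar\omega^j|\omega|^2\int_{|\omega|^2}^\infty\frac{\phi(t)}{t^2}\,\dd t
 \qquad\text{satisfies}\qquad g-\omega\,\partial g=\psi,\quad g(0)=0. \label{eq:g}
\end{equation}

\emph{Eliminating the diagonal overlaps.} Let $u(w)=\sum_a\log|w-\lambda_a|^2$, and define
\[
 h(w,v)=\varphi(w/\sqrt N)\,g(w-v),\qquad
 K(v)=\frac1\pi\int\bar\partial_wh(w,v)\,[u(w)-|w|^2]\,\dd^2w,\qquad F(v)=\partial_vK(v).
\]
The weights $K_b=K(\lambda_b)$ and $F_b=F(\lambda_b)$ are of the allowed form. Since $\partial\bar\partial\log|w|^2=\pi\delta^{(2)}(w)$, we have $\partial_aK_b=h(\lambda_a,\lambda_b)+\delta_{ab}F_b$. Add Eq.~\eqref{eq:W1} for $K_b-\lambda_bF_b$ to Eq.~\eqref{eq:W2} for $F_b$. The terms $O_{bb}F_b$ cancel, and the coefficient of $O_{ab}$ is $h+(w-v)\partial_vh$ at $(w,v)=(\lambda_a,\lambda_b)$. By Eq.~\eqref{eq:g}, we get the exact identity
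\begin{multline}
 \av{\sum_{a\ne b}O_{ab}\,\varphi(\lambda_a/\sqrt N)\,\psi(\lambda_a-\lambda_b)}\\
 =\av{\sum_b\bar\lambda_b\Big(\frac\beta2K_b+\bar\partial_bF_b\Big)
 +\frac\beta2\sum_bF_b\Big(1-N-|\lambda_b|^2+\sum_{c\ne b}\frac{2\bar\lambda_b}{\bar\lambda_b-\bar\lambda_c}\Big)}. \label{eq:pair}
\end{multline}
Its right side contains only eigenvalues.

\emph{Large $N$.} Fix a compact neighborhood $\mathcal K\subset\mathbb D^*$ of the support of $\varphi$, and $r\ge1$ such that $g$ vanishes for $|\omega|\ge r$. Rotation invariance and the circular law give $\bar\partial\langle u\rangle=\langle\N(|w|^2)\rangle/\bar w=w+o(\sqrt N)$ near $\sqrt N\mathcal K$. Lemma~\ref{lem:conc} bounds $u-\langle u\rangle$. Hence, outside an event of probability $O(N^{-4})$,
\begin{equation}
 \Big|\int\bar\partial\theta(w)\,[u(w)-|w|^2]\,\dd^2w\Big|\le o(\sqrt N)\,\|\theta\|_{C^1} \label{eq:field}
\end{equation}
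for all smooth $\theta$ supported in a disk of radius $r$ centered in $\sqrt N\mathcal K$, with a deterministic $o(\sqrt N)$. The exceptional event contributes $O(1)$ to the right side of Eq.~\eqref{eq:pair}. Indeed, $K$, $F$, and $\nabla F$ are always $O(N)$, so the integrand is $O(N^4)$ once the double sum is symmetrized.

By Eq.~\eqref{eq:field}, $K$, $F$, and $\nabla F$ are uniformly $o(\sqrt N)$. Since $\bar\partial_bF_b=(\bar\partial F)(\lambda_b)+O(1)$, the first sum on the right of Eq.~\eqref{eq:pair} is $o(N^2)$. Also, $\partial_vh=-\partial_wh+O(N^{-1/2})$ in $C^1$, so
\begin{equation}
 F(v)=-\sum_ah(\lambda_a,v)+\frac1\pi\int h(w,v)\,\dd^2w+o(1). \label{eq:F}
\end{equation}
Let $\mathcal M$ be $N$ plus the number of pairs of eigenvalues in $\sqrt N\mathcal K$ at distance at most $r$. Then $\sum_b|F_b|\le C\mathcal M$, and $\langle\mathcal M\rangle=O(N)$ by Eq.~\eqref{eq:R2}.

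For the sum over $c$, take a smooth radial probability density $\theta$ supported in the unit disk. Its convolution with $1/\bar x$ is $\tau(x)/\bar x$, where $\tau(x)=\int_{|w|<|x|}\theta$. We split $1/\bar x=\tau/\bar x+(1-\tau)/\bar x$ and find
\begin{gather*}
 \sum_{c\ne b}\frac{\tau(\lambda_b-\lambda_c)}{\bar\lambda_b-\bar\lambda_c}=\int\theta(w-\lambda_b)\,\bar\partial u(w)\,\dd^2w=\lambda_b+o(\sqrt N)\qquad(\lambda_b\in\sqrt N\mathcal K),\\
 \sum_{b\ne c}2\bar\lambda_bF_b\frac{1-\tau(\lambda_b-\lambda_c)}{\bar\lambda_b-\bar\lambda_c}
 =\sum_{b\ne c}[1-\tau(\lambda_b-\lambda_c)]\frac{\bar\lambda_bF_b-\bar\lambda_cF_c}{\bar\lambda_b-\bar\lambda_c}=o(N)\,\mathcal M.
\end{gather*}
The first line is Eq.~\eqref{eq:field}. The second holds because $\bar vF(v)$ has Lipschitz constant $o(N)$. The right side of Eq.~\eqref{eq:pair} is thus $-\frac\beta2\langle\sum_b(N-|\lambda_b|^2)F_b\rangle+o(N^2)$. We insert Eq.~\eqref{eq:F}, use Eq.~\eqref{eq:R2} and the circular law, and divide by $N^2$. The limit is
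\begin{equation}
 \frac\beta2\int\varphi(\zeta)(1-|\zeta|^2)\,\dd^2\zeta\int g(\omega)\Big[R_2(|\omega|^2)-\frac1{\pi^2}\Big]\dd^2\omega .
\end{equation}
It vanishes for $j>0$. For $j=0$, inserting Eq.~\eqref{eq:g} and exchanging the two radial integrals gives the right side of Eq.~\eqref{eq:off} tested against $\varphi\psi$.

\emph{The midpoint and negative $j$.} For $t\in[0,1]$ and $j\in\mathbb Z$, let $J_t$ be $N^{-2}$ times the left side of Eq.~\eqref{eq:pair}, with $\varphi$ evaluated at $[(1-t)\lambda_a+t\lambda_b]/\sqrt N$. We need $J_{1/2}$ and have found the limit of $J_0$ for $j\ge0$. Since $O_{ba}=\overline{O_{ab}}$, we also know that $J_1\to0$ for $j<0$.

The bound $|O_{ab}|^2\le O_{aa}O_{bb}$ and Lemma~\ref{lem:ibp} give $\langle\sum|O_{ab}|\rangle=O(N^3)$, so every $J_t$ is $O(N)$. Suppose that all $J_t$ are $O(N^\alpha)$ for each test function, with $\alpha\ge0$. Expanding $\varphi$ to second order in $\omega/\sqrt N$ produces test functions of the same type and a remainder $O(N^{-1/2})$. Hence $J_t-J_{t'}=O(N^{\alpha-1/2})$. As one of $J_0$ and $J_1$ converges, we may take $\alpha=1$, $\frac12$, and $0$ in turn. All $J_t$ therefore have the same limit. \qed

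\subsection{Hard-Edge Diagonal Overlap}

Theorem~\ref{thm:edge} follows from Eq.~\eqref{eq:exact} because almost all $\lambda_c$ lie far from the origin, where the Poisson kernel is close to one. Explicitly,
\[
 T(s)-N\N(s)=-\N(s)^2+\sum_{s_b\le s<s_c}\re\frac{2\lambda_b}{\lambda_c-\lambda_b}.
\]
Within $0\le s\le r^2$, a given pair enters the sum on an interval of length at most $2r\min(|\lambda_c-\lambda_b|,r)$. It therefore contributes at most $4r^2\min(1,r/|\lambda_c-\lambda_b|)$ to the $L^1$ norm. Separating $|\lambda_c|\le L$ from $|\lambda_c|>L$, with $L\ge2r$, gives
\begin{equation}
 \int_0^{r^2}\Big|\frac{\langle T(s)\rangle}N-\langle\N(s)\rangle\Big|\dd s
 \le\frac{5r^2}N\langle\N(L^2)^2\rangle+\frac{8r^3}L\langle\N(r^2)\rangle .
\end{equation}
The first term tends to zero by Lemma~\ref{lem:count}, and $L$ is arbitrary. Thus $\langle T\rangle/N\to\N_\infty$ in $L^1_{\mathrm{loc}}$. The two terms of Eq.~\eqref{eq:exact} that contain $\langle\N\rangle$ are $O(1/N)$ in $L^1_{\mathrm{loc}}$, and Eq.~\eqref{eq:edge} follows. \qed

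\section{Verification at Small Size}
\label{sec:check}

Class D with $N=3$ tests both the normalization and the counting of zero modes. Write $H_{ij}=\sum_k\epsilon_{ijk}y_k$ and $t=y^\dagger y$. The eigenvalues are $0$ and $\pm\lambda$, with $s=|\lambda|^2=|y^Ty|$, and the joint density of $(s,t)$ is $se^{-t}$ on $0<s<t$. From $\Pi^-=H/\lambda$ and $\Pi^+=I-yy^T/y^Ty$ we get $O^-=t/s$ and $O^+=(1+t^2/s^2)/2$. Therefore
\[
 2\int_s^\infty O^-se^{-t}\,\dd t=2\int_s^\infty(O^+-1)s^2e^{-t}\,\dd t=2(1+s)e^{-s}.
\]
This equals both $\langle N-\N(s)\rangle$ and $\langle T(s)\rangle$, as Eqs.~\eqref{eq:minus} and~\eqref{eq:plus} require for $\beta=2$.

\section{Conclusion}
\label{sec:conclusion}

Two Ward identities reduce the mean overlaps of the Gaussian ensembles to eigenvalue statistics. They also explain the form of the answers. The amplitude $\beta$ counts the matrix elements that couple two eigenspaces. The two terms in $1+\mathcal P_1$ come from $O_{aa}-O_{a,-a}$ and $O_{aa}+O_{a,-a}$, which count the eigenvalues outside and inside the circle through $z$. Zero modes always lie inside, which accounts for the term $\nu/|z|^2$. What remains for an unconditional proof of Eqs.~\eqref{eq:main2} and~\eqref{eq:main1} in all the classes treated here is the duality of level statistics itself.

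\appendix

\section{Integrability at Eigenvalue Collisions}
\label{app:ibp}

\begin{lemma}\label{lem:ibp}
Equation~\eqref{eq:ibp} holds for every $C^1$ field on $\Omega$ with $\langle\|X\|^2\rangle<\infty$ and $\langle|\dv X|\rangle<\infty$. Moreover, $W=\sum_bO^-_{bb}$ satisfies $\langle\|H\|^pW\rangle<\infty$ for all $p\ge0$, and $\langle W\rangle=O(N^2)$.
\end{lemma}

\begin{proof}
The hypersurface $V\setminus\Omega$ has locally finite Hausdorff measure in real codimension two, and hence zero $H^1$ capacity~\cite{EG}. So there are cutoffs $\chi_i\in C_c^\infty(\Omega)$ with $0\le\chi_i\le1$, $\chi_i\to1$ almost everywhere, and $\langle\|H\|^p|\nabla\chi_i|^2\rangle\to0$ for all $p\ge0$. Apply Eq.~\eqref{eq:ibp} to $\chi_iX$. The extra term $\langle\partial_X\chi_i\rangle$ tends to zero by the Cauchy--Schwarz inequality, which proves the first claim.

The field $Y=\sum_b\lambda_b\Pi_b^{-\dagger}$ has $\dv Y=W$ and, by Eq.~\eqref{eq:sym}, $\|Y\|\le C_N\|H\|W^{1/2}$. With $\xi=\chi_i(1+\|H\|^2)^p$, Eq.~\eqref{eq:ibp} for $\xi^2Y$ gives
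\[
 \langle\xi^2W\rangle=\frac\beta2\av{\xi^2\sum_b|\lambda_b|^2}-2\langle\xi\,\partial_Y\xi\rangle\le C_{N,p}\big(1+\langle\xi^2W\rangle^{1/2}\big).
\]
Thus $\langle\xi^2W\rangle$ is bounded in $i$, and Fatou's lemma gives the moment bound. The first claim now applies to $Y$, so $\langle W\rangle=\frac\beta2\langle\sum|\lambda_b|^2\rangle\le\frac\beta2\langle\|H\|^2\rangle=O(N^2)$.
\end{proof}

The lemma covers the three fields used in the Proposition. Their norms are at most $C_N(1+\|H\|)^2W^{1/2}$; in the hard-edge classes this uses $\Pi_b^+=H\Pi_b^-/\lambda_b$ and $f=0$ near $0$. Their divergences are at most $C_N(1+\|H\|)^3(1+W)$. Here $t_b$ is bounded because $A\mapsto A\circ\Pi_b^+$ has eigenvalues in $\{0,\frac12,1\}$. The sum over $c$ is controlled by symmetrizing it and using $|F_b-F_c|\le C_N|\lambda_b-\lambda_c|$.

\section{Estimates on the Logarithmic Potential}
\label{app:potential}

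Throughout, $n=dN$, $u(w)=d^{-1}\log|\det(w-H)|^2$, and $\|\cdot\|_p$ is the $L^p$ norm over the ensemble.

\subsection{Standard Classes}

\begin{lemma}\label{lem:conc}
In the standard classes, for fixed $r$ and $L$, with probability $1-O(N^{-4})$,
\[
 \sup_{|v|\le L\sqrt N}\int_{|w-v|\le r}|u(w)-\langle u(w)\rangle|\,\dd^2w=O(N^{2/5}).
\]
\end{lemma}

\begin{proof}
Let $M=(w-H)\mathcal C_+$, with $\mathcal C_+=I$ in class A. The matrix $H\mathcal C_+$ is unconstrained, symmetric, or antisymmetric, with off-diagonal variance $1/d$. Deleting column $i$ makes row $i$ independent of the other rows and can only decrease distances. Shifting a Gaussian vector increases its norm stochastically. Hence:
\begin{quote}
$(*)$ The squared distance from row $i$ of $M$ to the span of $n-1-j$ other rows stochastically dominates $\Gamma_j/d$, where $\Gamma_j$ is a sum of $j$ independent unit exponentials.
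\end{quote}

Let $B$ consist of the first $n-\ell$ rows, with $\ell=\lceil N^{1/3}\rceil$, and put $U(w)=\log\det BB^\dagger$. The gradient with respect to $H$ obeys $|\nabla U|^2\le4\tr(BB^\dagger)^{-1}=4\sum_i\rho_i^{-2}$, where $\rho_i$ is the distance from row $i$ of $B$ to the span of its other rows. We use the Gaussian inequality $\|U-\langle U\rangle\|_p\le C_p\|\nabla U\|_p$~\cite{Pisier}, applied to $\log\det(BB^\dagger+\varepsilon)$ with $\varepsilon\downarrow0$. By $(*)$, for each fixed $p\ge2$ and large $N$,
\[
 \|U-\langle U\rangle\|_p\le C_p\sqrt{n/\ell}\le C_pN^{1/3},
\]
uniformly in $w$. Markov's inequality shows that $\int_{|w|\le L\sqrt N+r}|U-\langle U\rangle|^p\,\dd^2w\le N^{2p/5}$, except with probability $O(N^{1-p/15})$. Taking $p=75$ and using H\"older's inequality proves the claim with $U$ in place of $u$.

Each of the last $\ell$ Gram--Schmidt distances of $M$ lies between $1/\|M^{-1}\|$ and $\|M\|$. So $|d\cdot u-U|\le2\ell\log(\|M\|+\|M^{-1}\|)$, where $\|M^{-1}\|\le\sum_a\|\Pi_a\|/|w-\lambda_a|$. Jensen's inequality gives, for all $|v|\le L\sqrt N$,
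\begin{equation}
 \int_{|w-v|\le r}|d\cdot u-U|\,\dd^2w\le C\ell\log\Xi,\qquad \Xi=N+\|H\|+\sum_a\|\Pi_a\|. \label{eq:uU}
\end{equation}
By Lemma~\ref{lem:ibp}, $\langle\Xi\rangle=O(N^2)$. Thus $\log\Xi=O(\log N)$, both in mean and with probability $1-O(N^{-4})$.
\end{proof}

The circular law is part of the normalization in Ref.~\cite{CXR}, and it is known in classes A and AI$^\dagger$~\cite{Ginibre,AFS}. The two identities give it in all three standard classes.

\begin{lemma}\label{lem:circ}
The standard classes obey the circular law.
\end{lemma}

\begin{proof}
The mean empirical measure of $\lambda_a/\sqrt N$ has bounded second moment, and Lemma~\ref{lem:conc} shows that its smooth linear statistics concentrate. So every subsequence has a further subsequence along which the empirical measure converges in probability to a radial probability measure $\mu$. Since $O^+=O^-$, Eqs.~\eqref{eq:minus}, \eqref{eq:plus}, and~\eqref{eq:Tmacro} give $x(1-m)=m(1-m)$. Hence $m(x)\ge\min(x,1)$, and
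\[
 \int\log|\zeta|^2\,\dd\mu=-\int_0^1\frac{m(x)}x\,\dd x\le-1,
\]
with equality only for the circular law.

Conversely, Gram--Schmidt, $(*)$, and $\langle\log\Gamma_j\rangle\ge\log(j-1)$ give $\langle U(w)\rangle\ge n\log N-n-o(N)$. We average over $|w|\le1$ and use Eq.~\eqref{eq:uU} and Jensen's inequality. This gives $\langle\sum_a\log(1+|\lambda_a|^2)\rangle\ge N\log N-N-o(N)$. By the second moment bound and upper semicontinuity, $\int\log|\zeta|^2\,\dd\mu\ge-1$.
\end{proof}

\subsection{Hard-Edge Classes}

\begin{lemma}\label{lem:count}
If $\langle\N(s)\rangle=O(1)$ for every fixed $s$, then $\langle\N(s)^2\rangle=O(N^{2/3})$ for every fixed $s$.
\end{lemma}

\begin{proof}
Reveal $H$ row by row. The new Gaussian variables in a row occur only in its images under $G$, which are at most four rows or columns. For $w\ne0$ and almost all values of the other variables, $P=|\det(w-H)|^2$ is therefore a nonzero polynomial of degree at most eight in the new ones. Write $\mathbb P'$ and $\mathbb E'$ for probability and mean over these variables.

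The Carbery--Wright inequality~\cite{CW} states that $\mathbb P'(P\le\varepsilon\,\mathbb E'P)\le C\varepsilon^{1/8}$, with $C$ independent of the dimension. Together with Markov's inequality for the upper tail, it gives $\mathbb E'|\log P-\mathbb E'\log P|^4\le C$. The $n$ martingale differences of $u(w)$ are thus bounded in $L^4$. Burkholder's inequality, $\|\sum_iD_i\|_4^2\le C\sum_i\|D_i\|_4^2$ for martingale differences $D_i$~\cite{Burkholder}, yields $\|u(w)-\langle u(w)\rangle\|_4\le C\sqrt N$.

Take $f\in C_c^\infty(\mathbb C)$ with $f\ge0$ and $f=1$ on $|w|^2\le s$. Then $\N(s)\le\sum_af(\lambda_a)=\pi^{-1}\int u\,\partial\bar\partial f\,\dd^2w$, so $\|\N(s)\|_4=O(\sqrt N)$. Finally, H\"older's inequality gives $\langle\N^2\rangle\le\langle\N\rangle^{2/3}\langle\N^4\rangle^{1/3}=O(N^{2/3})$.
\end{proof}

\end{document}
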